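# Vanishing viscosity across a change of type for the non-separable mean field game of traffic flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field game of traffic flow (MFG-LWR) has a local, non-separable and non-monotone Hamiltonian. Without noise it is a forward–backward system that is elliptic in light traffic and hyperbolic in dense traffic. We prove that its stochastic equilibria are strongly precompact as the noise vanishes. Every limit point is a deterministic equilibrium and satisfies a family of entropy inequalities. The result holds on a ring road for every horizon, every bounded initial density and every Lipschitz terminal cost that does not increase with the distance travelled. We assume no smallness and no a priori bound on the solutions, and we allow vacuum, shocks and changes of type. The main step is a rigidity theorem for Young measures, proved by Nevanlinna–Pick interpolation.

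## 1. Introduction

Mean field games (MFGs) describe Nash equilibria in large populations [3]. Huang, Di, Du and Chen [2] used them to model the speed control of autonomous vehicles. In the MFG-LWR model, a vehicle with speed $v$ in traffic of density $\rho$ pays the running cost $\frac12(v-(1-\rho))^2$ and a terminal cost $g$. With unconstrained speeds and viscosity $\nu\ge0$, as in Assouli and Missaoui [1], the value $V$ and the density solve

$$
\begin{cases}
V_t+\nu V_{xx}+(1-\rho)V_x-\frac12V_x^2=0,\\
\rho_t-\nu\rho_{xx}+(\rho u)_x=0,\qquad u=1-\rho-V_x,\\
\rho(0,\cdot)=\rho_0,\qquad V(T,\cdot)=g.
\end{cases}\tag{1}
$$

We work in $E=(0,T)\times\mathbb T$, where $\mathbb T=\mathbb R/\mathbb Z$. The functions $\rho$, $g'$ and $V-g$ are periodic, so $g$ may reward completed laps. The Hamiltonian $H(\rho,p)=\frac12p^2-(1-\rho)p$ is non-separable.

Assouli and Missaoui take (1) as their non-separable benchmark and compute it with neural networks for $\nu=0$ and $\nu=0.5$. Their convergence analysis assumes that a regular solution exists. This leaves a basic question: does the deterministic game have an equilibrium that is a limit of the stochastic ones?

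If $g=0$, then $V=0$ and the theory of scalar conservation laws gives the answer. Once $g$ is not constant, the equations are coupled. Lions' monotonicity condition $\rho H_{\rho p}^2\le-4H_\rho H_{pp}$ becomes $\rho\le-4V_x$, which fails in dense traffic. There the deterministic system is hyperbolic, with data at both ends of the time interval. The convergence theory for monotone MFGs therefore does not apply, and neither does the theory for hyperbolic Cauchy problems.

*Contributions.* We answer the question affirmatively for all nonincreasing Lipschitz $g$. We prove $L^s$ bounds for every $s<3$, uniformly in $\nu$, and strong convergence of the density and the speed along subsequences. To our knowledge, this is the first strong vanishing viscosity theorem for large data in a local MFG that changes type. In contrast with the classical compactness theorems for transonic flow, all hypotheses concern the data alone.

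*Contents.* Section 2 constructs the entropies and outlines the argument. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 shows that the limits are Nash equilibria, and Section 6 concludes. The main proofs are in the appendices.

## 2. Methodology

Put $m=-V_x$, $U=(\rho,m)$ and $|U|=\rho+m$. In the frame moving with speed one, (1) becomes

$$
\rho_t+(f_1)_x=\nu\rho_{xx},\qquad m_t+(f_2)_x=-\nu m_{xx},\tag{2}
$$

where $f_1=\rho m-\rho^2$ and $f_2=\frac12m^2-\rho m$. The data are $\rho(0)$ and $m(T)$. If $g'\le0$, then $U$ stays in the quadrant $[0,\infty)^2$. The Jacobian of $(f_1,f_2)$ has discriminant $\rho(\rho-4m)$. The inviscid system is thus elliptic for $0<\rho<4m$ and hyperbolic for $\rho>4m$.

An *entropy pair* is a pair $(\eta,q)$ with

$$
q_\rho=(m-2\rho)\eta_\rho-m\eta_m,\qquad q_m=\rho\eta_\rho+(m-\rho)\eta_m.\tag{3}
$$

A flux $q$ exists exactly when $\rho\eta_{\rho\rho}+\rho\eta_{\rho m}+m\eta_{mm}=0$. Along smooth solutions of (2),

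$$
\eta_t+q_x=\nu j_x-\sigma,\qquad j=\eta_\rho\rho_x-\eta_mm_x,\qquad \sigma=\nu(\eta_{\rho\rho}\rho_x^2-\eta_{mm}m_x^2).\tag{4}
$$

The mixed derivative cancels because the viscosities have opposite signs. So the dissipated entropies are those that are convex in $\rho$ and concave in $m$.

Our entropies come from the function

$$
\Lambda(p)=\log p+\frac{\rho}{m-p}.
$$

For $\rho,m>0$ it increases from $-\infty$ to $+\infty$ on each of $(0,m)$ and $(m,\infty)$. Let $Q_\lambda<m<P_\lambda$ be the two roots of $\Lambda(p)=\lambda$. They extend continuously to the closed quadrant, and $0\le Q_\lambda\le\min(m,e^\lambda)$. For either root $p$, set $d=m-p$ and $D=d^2+\rho p$. Implicit differentiation gives

$$
\begin{gathered}
p_\lambda=\frac{pd^2}{D},\qquad p_\rho=-\frac{pd}{D},\qquad p_m=\frac{\rho p}{D},\\
p_{\rho\rho}=\frac{pd^3(m+p)}{D^3},\qquad p_{mm}=\frac{\rho pd^2(\rho-2d)}{D^3}.
\end{gathered}\tag{5}
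$$

Substitution in (3) shows that $(p,\frac12p^2-\rho p)$ is an entropy pair. We also use the pair

$$
\eta_*=P_0-m,\qquad q_*=\tfrac12P_0^2-\rho P_0-f_2.
$$

It satisfies

$$
\eta_*\log P_0=\rho,\qquad 0\le\eta_*\le e+\rho,\qquad \rho q_*-f_1\eta_*=\tfrac12\rho\eta_*^2.\tag{6}
$$

Let $\langle\cdot\rangle$ denote the mean under a probability measure $\mu$ on the quadrant. We say that two pairs *commute* if

$$
\langle\eta\tilde q-q\tilde\eta\rangle=\langle\eta\rangle\langle\tilde q\rangle-\langle q\rangle\langle\tilde\eta\rangle.\tag{7}
$$

This relation is bilinear and is unaffected by adding constants.

The div–curl lemma will show that the pairs generated by $Q_\lambda$ commute for the Young measures of the viscous solutions. After a Laplace transform in $\lambda$, the quotient $q/\eta$ maps the upper half-plane to itself at every state with $m>0$, whatever its type. Relation (7) then becomes an identity between Pick kernels, and this confines $\mu$, away from the axes, to one curve. Analytic continuation produces a second family of commuting entropies, which reduces $\mu$ to a point.

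## 3. Convergence

Fix $T>0$. We make the following assumptions.

- **(H1)** $\rho_0\in L^\infty(\mathbb T)$ is nonnegative and not identically zero.
- **(H2)** $g:\mathbb R\to\mathbb R$ is Lipschitz and nonincreasing, and $g'$ is $1$-periodic.
- **(H3)** For $0<\nu\le1$, the data $(\rho_0^\nu,g^\nu)$ are smooth and satisfy (H1), (H2) and $\|\rho_0^\nu\|_\infty+\|(g^\nu)'\|_\infty\le K_0$. As $\nu\to0$, $\rho_0^\nu\to\rho_0$ in $L^1(\mathbb T)$ and $g^\nu\to g$ in $W^{1,1}(0,1)$.

**Remark 3.1.** Mollified data satisfy (H3), and smooth data may be kept fixed. Assumption (H2) says that being further along the road is never worse. It covers $g(x)=-cx+g_0(x)$ with $g_0$ periodic, Lipschitz and $g_0'\le c$.

**Theorem 3.1.** *Assume (H1)–(H3). For each $\nu\in(0,1]$, system (1) with data $(\rho_0^\nu,g^\nu)$ has a smooth solution. Every smooth solution satisfies $\rho,m\ge0$ and*

$$
\nu\iint_E\Big(\frac{\rho_x^2}{\rho}+\frac{m_x^2}{m}\Big)\le C,\qquad \|U\|_{L^s(E)}\le C_s\quad(1\le s<3).
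$$

*The constants depend only on $K_0$, $s$ and an upper bound for $T$.*

The proof is given in Appendix A. These bounds yield only weak limits, which do not determine the quadratic terms in (1). Our main result excludes oscillations.

**Theorem 3.2.** *Assume (H1)–(H3). Let $\nu_n\to0$, and let $(\rho^n,V^n)$ be any smooth solutions of the corresponding systems. Along a subsequence,*

$$
(\rho^n,V_x^n)\to(\rho,V_x)\quad\text{strongly in }L^s(E)\text{ for every }s<3,
$$

*and $V^n\to V$ in $C([0,T];L^1(0,1))$. The limit solves (1) with $\nu=0$ in the following sense. The Hamilton–Jacobi equation holds almost everywhere, with $V_t\in L^1(E)$ and $V(T)=g$. The continuity equation and its initial condition hold in distributions. Moreover, for every $\lambda\in\mathbb R$,*

$$
\partial_tP_\lambda(U)+\partial_x\Big((1-\rho)P_\lambda(U)+\tfrac12P_\lambda(U)^2\Big)\ge0\quad\text{in }\mathcal D'(E).\tag{8}
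$$

Appendix B deduces this from the following theorem, which is proved in Appendix C.

**Theorem 3.3.** *Let $\mu$ be a probability measure on $[0,\infty)^2$ with finite second moment. Suppose that the pairs $(Q_\lambda,\frac12Q_\lambda^2-\rho Q_\lambda)$, $\lambda\in\mathbb R$, commute with each other, and that*

$$
\langle\rho q_*-f_1\eta_*\rangle\le\langle\rho\rangle\langle q_*\rangle-\langle f_1\rangle\langle\eta_*\rangle.\tag{9}
$$

*Then $\mu$ is a Dirac mass.*

## 4. Related Works

**Monotone first-order MFGs.** Cardaliaguet [4] constructed weak solutions for separable Hamiltonians with increasing local coupling. Stability under vanishing diffusion was proved in [5]. Muñoz [6] developed Lions' observation that such systems are elliptic. Gomes and Üçer [7] treat non-separable Hamiltonians in every dimension under the monotonicity condition. For (1), that condition holds only in the cone $\rho\le4m$.

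**Other MFGs.** Existence for general non-separable Hamiltonians with $\nu>0$ is known for small data or short horizons [8, 9]. Ghattassi and Masmoudi [10] study weak solutions and their inviscid limit for a pedestrian model with a different, saturating Hamiltonian. Convergence rates are available for nonlocal couplings [11]. Gomes, Nurbekyan and Sedjro [12] used conservation laws and entropies for one-dimensional forward–forward MFGs, where both unknowns have initial data.

**Compensated compactness.** Relation (7) is due to Tartar and Murat [13]. It was reduced for genuinely nonlinear hyperbolic systems by DiPerna [14], using Lax's high-frequency entropies, and for gas dynamics with vacuum in [15, 16]. The closest results in mixed type are those of Morawetz [17] and Chen, Slemrod and Wang [18] on transonic flow. They assume bounds on the viscous solutions, such as the absence of stagnation. In our problem the Young measure is not known to have bounded support, and one characteristic field is not genuinely nonlinear.

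**Borrowed tools.** Generating conservation laws by inverting a function such as $\Lambda$ is a device from the theory of the Benney equations [19]. Appendix A uses an interaction identity of the type in [20]. The truncation in Appendix B follows Boccardo and Murat [21]. The comparison of kernels in Appendix C is in the spirit of de Branges [22]. Step 0 of that appendix is the scalar argument of compensated compactness, and Step 6 is the Lasry–Lions computation.

## 5. Application (Traffic Flow)

Let $(\rho,V)$ be a limit given by Theorem 3.2, and put $u=1-\rho+m$. A *flow* is a pair $(n,v)$ with $n\ge0$ and $n,\,nv^2\in L^1(E)$ that solves $n_t+(nv)_x=0$, $n(0)=\rho_0$, in distributions. Its cost in the traffic $\rho$ is

$$
J(n,v)=\iint_E n\Big(\tfrac12(v-1+\rho)^2+g'v\Big).
$$

The second term is the increment of $g$ along the trips.

**Corollary 5.1.** *The pair $(\rho,u)$ is a flow. For every flow with $n\in L^\infty(E)$,*

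$$
J(n,v)\ge J(\rho,u)+\tfrac12\iint_En\,(v-u)^2.
$$

*Proof.* Let $W=V-g$. Then $W(T)=0$, $W_t=(1-\rho)m+\frac12m^2\in L^1$ and $W_x=-m-g'\in L^2$. Since $n\in L^\infty$ and $nv\in L^2$, we may use $W$ as a test function, by mollification. Completing the square gives

$$
J(n,v)=\int\rho_0W(0)+\tfrac12\iint n(v-u)^2.
$$

For the smooth viscous solutions, differentiating $\int\rho^\nu W^\nu$ in time gives

$$
\int\rho_0^\nu W^\nu(0)=\iint\rho^\nu\Big(\tfrac12(m^\nu)^2+(g^\nu)'u^\nu\Big)-\nu\iint\rho^\nu_x(g^\nu)'.
$$

The last term is $O(\sqrt\nu)$ by Theorem 3.1. Theorem 3.2 and Fatou's lemma yield $\rho m^2\in L^1$ and $J(\rho,u)\le\int\rho_0W(0)$. Here, for the possibly unbounded density $\rho$, the finite-energy requirement in the definition of a flow is understood as finiteness of the running cost, $\rho(u-1+\rho)^2\in L^1$. For bounded densities the two requirements are equivalent, since $\rho\in L^2$. ∎

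**Remark 5.1.** These equilibria do leave the monotone regime. The masses of $\rho$ and $m$ are conserved. So if $\int\rho_0>4(g(0)-g(1))$, the hyperbolic set has positive measure at almost every time, for every $T$.

Both types can also occur together. For $T\le1$ and smooth $\psi$, the $L^{5/2}$ bound gives

$$
\Big|\int\psi\,(\rho-4m)(t)-\int\psi\,(\rho_0+4g')\Big|\le C\|\psi'\|_\infty T^{1/5}.
$$

Hence, if $\rho_0+4g'$ changes sign and $T$ is small, then $\rho-4m$ changes sign at almost every time.

## 6. Conclusion

- The stochastic MFG-LWR system has smooth equilibria, with bounds that are uniform in the viscosity.
- These equilibria converge strongly, along subsequences, to deterministic equilibria satisfying (8).
- The result needs no restriction on the horizon, the size of the data or the type of the limit system.

We do not prove that the limit is unique, and we do not treat terminal costs for which $g'$ takes positive values. The inequalities (8) give a necessary test for a computed inviscid solution to be a vanishing viscosity limit. We make no claim about the convergence of neural network training.

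## Appendix A. Proof of Theorem 3.1

We work with (2) and drop the index $\nu$. Each equation is a linear Fokker–Planck equation, the second one backward in time. Both masses are therefore conserved, and $\rho,m>0$ for $0<t<T$ by the strong maximum principle. The only exception is constant $g$. Then $m\equiv0$ and $Q_\lambda\equiv0$, and all terms containing $m_x$ are omitted. Time integrals are first taken over $(\delta,T-\delta)$, and then $\delta\to0$.

**Step 1: dissipation.** Put $I=\rho_x^2/\rho+m_x^2/m$. The function $\rho\log\rho-m\log m$ is an entropy, with $\sigma=\nu I$. Integrating (4) and using $a\log a\ge-1/e$ gives

$$
\nu\iint I\le\int\rho(0)\log\rho(0)+\int m(T)\log m(T)+\frac2e\le C.\tag{A.1}
$$

For $a\in\{\rho,m\}$ with mean $\bar a$, we have $\|a\|_\infty\le\bar a+(\bar a\int a_x^2/a)^{1/2}$. Hence

$$
\nu\int_0^T\|U\|_\infty^2\,dt\le C,\qquad \nu\iint|U|^3\le C.\tag{A.2}
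$$

**Step 2: existence.** Given continuous $(\tilde\rho,\tilde m)$ and $\tau\in[0,1]$, solve

$$
\rho_t+\tau\big(\rho(\tilde m-\tilde\rho)\big)_x=\nu\rho_{xx},\qquad m_t+\tau\big(m(\tfrac12\tilde m-\tilde\rho)\big)_x=-\nu m_{xx}
$$

with the prescribed data. By linear parabolic theory [23], this defines a continuous compact map on $C(\bar E)^2$, which is constant for $\tau=0$. Its fixed points are nonnegative and smooth, and they satisfy (A.1) and (A.2) for every $\tau$.

At a fixed point, $\frac d{dt}\int\rho^4\le\frac3\nu\|U\|_\infty^2\int\rho^4$, and the same holds for $m$ backward in time. By (A.2) and Gronwall's lemma, $f_1$ and $f_2$ are bounded in $L^\infty_tL^2_x$ for fixed $\nu$. Duhamel's formula and $\|\partial_xe^{\nu t\partial_x^2}\|_{L^2\to L^\infty}\le C_\nu t^{-3/4}$ then bound $U$ in $L^\infty$. The Leray–Schauder theorem gives a fixed point for $\tau=1$. In the original frame, the value function is

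$$
V(t,x)=g(x)-\int_t^T\Big(\nu m_x+(1-\rho)m+\tfrac12m^2\Big)(t',x)\,dt'.\tag{A.3}
$$

**Step 3: entropy production.** For an interval $\ell\subset\mathbb R$ of length at most one, put

$$
(\eta_\ell,q_\ell)=\int_\ell\big(Q_\lambda,\tfrac12Q_\lambda^2-\rho Q_\lambda\big)\,d\lambda.
$$

We have $D\ge d^2+\rho m/2$ for $p>m/2$, and $D\ge m^2/4+\rho p$ for $p<m/2$. Hence $\int_0^m d\,D^{-2}\,dp\le5/(\rho m)$. Changing variables from $\lambda$ to $p$ with (5), we obtain

$$
\int_{\mathbb R}|\partial_\rho^2Q_\lambda|\,d\lambda\le\frac{10}\rho,\qquad\int_{\mathbb R}(\partial_m^2Q_\lambda)^-\,d\lambda\le\frac{10}m.
$$

Thus $\sigma\le10\nu I$ for $\eta_\ell$. For $P_\lambda$ we have $d<0$, so (5) gives $\sigma\le0$, and the same holds for $\eta_*$.

Formula (5) also gives $0\le p_m\le1$ and $\rho p_\rho^2\le p/4$. So for $\eta_*$ and all $\eta_\ell$, uniformly in $\ell$,

$$
0\le\eta\le C(1+|U|),\qquad|q|\le C(1+|U|)^2,\qquad|j|\le C(1+|U|)^{1/2}I^{1/2}.\tag{A.4}
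$$

Now $\iint\sigma=\int\eta(0)-\int\eta(T)\ge-C$, while $\iint\sigma^+\le C$ by (A.1). Therefore

$$
\|\sigma\|_{L^1(E)}\le C.\tag{A.5}
$$

**Step 4: integrability.** Let $(a,f,\epsilon)$ be $(\rho,f_1,1)$ or $(m,f_2,-1)$. Let $\Psi$ be the mean-zero primitive in $x$ of $a-\bar a$. Then $|\Psi|\le C$ and $\Psi_t=\bar f-f+\epsilon\nu a_x$. For the pairs of Step 3,

$$
\frac d{dt}\int\Psi\eta=\int(\bar f-f+\epsilon\nu a_x)\eta+\int(a-\bar a)(q-\nu j)-\int\Psi\sigma.
$$

Integrate in time. The terms containing $\nu a_x$ or $\nu j$ are at most $C\nu\iint I^{1/2}(1+|U|)^{3/2}\le C$. With $\mathcal E=\iint|U|^2$, estimates (A.4) and (A.5) give

$$
\Big|\iint(aq-f\eta)\Big|\le C(1+\mathcal E).
$$

Take first $a=\rho$ and $\eta=\eta_*$. By (6),

$$
\iint\frac{\rho^3}{\log^2(e+|U|)}\le\iint\rho\eta_*^2\le C(1+\mathcal E).\tag{A.6}
$$

Next take $a=m$ and $\eta=\eta_\ell$, where $\ell=[\log A-2,\log A-1]$ and $A\ge2$. Then

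$$
f_2\eta_\ell-mq_\ell=\tfrac12\int_\ell mQ_\lambda(m-Q_\lambda)\,d\lambda\ge0.
$$

On $\{m\ge A,\ \rho\le m\}$ we have $Q_\lambda\le m/2$, and so $Q_\lambda=e^{\lambda-\rho/(m-Q_\lambda)}\ge e^{-4}A$. This set therefore has measure at most $C(1+\mathcal E)A^{-3}$. Combining with (A.6),

$$
\big|\{\max(\rho,m)\ge A\}\big|\le C(1+\mathcal E)A^{-3}\log^2A.\tag{A.7}
$$

It follows that $\mathcal E\le CA_0^2+C(1+\mathcal E)\int_{A_0}^\infty A^{-2}\log^2A\,dA$. Choosing $A_0$ large gives $\mathcal E\le C$. Now (A.7) gives the $L^s$ bounds. ∎

## Appendix B. Proof of Theorem 3.2

We again use the moving frame. Pass to a subsequence that generates a Young measure $\mu_{t,x}$. It represents the weak limit of every continuous function of $U^\nu$ whose growth is $O(|U|^s)$ for some $s<3$. We verify the hypotheses of Theorem 3.3 for almost every $(t,x)$.

**Step 1: commutation.** We use two standard facts [13, 24].

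- *Murat's lemma.* Suppose a sequence is bounded in $W^{-1,s}_{\rm loc}$ for some $s>2$, and precompact in $W^{-1,s_1}_{\rm loc}$ for some $s_1>1$. Then it is precompact in $H^{-1}_{\rm loc}$.
- *Div–curl lemma.* Suppose two planar fields converge weakly in $L^2$, and their divergences are precompact in $H^{-1}_{\rm loc}$. Then their determinant converges in distributions to the determinant of the limits.

For fixed $\ell$, the function $\eta_\ell$ is bounded and $|q_\ell|\le C_\ell|U|$. So the field $(\eta_\ell,q_\ell)(U^\nu)$ is bounded in $L^{5/2}$. By (A.1) and (A.4), $\nu j\to0$ in $L^{4/3}$. By (4) and (A.5), the divergence of the field is precompact in $W^{-1,4/3}_{\rm loc}$, hence in $H^{-1}_{\rm loc}$.

Thus, for almost every $(t,x)$, the pairs $(\eta_\ell,q_\ell)$ with rational endpoints commute. Dividing by the lengths and shrinking the intervals gives the first hypothesis of Theorem 3.3.

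**Step 2: inequality (9).** On $O=(0,T)\times(0,1)$, define $\Psi^\nu$ with mean zero by

$$
\Psi^\nu_x=\rho^\nu,\qquad\Psi^\nu_t=-f_1(U^\nu)+\nu\rho^\nu_x.
$$

This sequence is bounded in $W^{1,4/3}(O)$. We may therefore assume that $\Psi^\nu\to\Psi$ almost everywhere, where $\Psi_x=\langle\rho\rangle$ and $\Psi_t=-\langle f_1\rangle$.

Fix $\psi\in C^1(\bar O)$ and $0\le\varphi\in C_c^\infty(O)$, and let $S_\varepsilon(y)=\varepsilon\tanh(y/\varepsilon)$. Test (4) for $\eta_*$ with $\varphi S_\varepsilon(\Psi^\nu-\psi)$. By (6), (A.4) and (A.5),

$$
\iint\varphi\,S_\varepsilon'(\Psi^\nu-\psi)\Big[\tfrac12\rho\eta_*^2-\psi_t\eta_*-\psi_xq_*+\nu\rho_x\eta_*-\nu(\rho-\psi_x)j\Big]\le C_\varphi\varepsilon,
$$

where the bracket is evaluated on $U^\nu$.

By (5), $\partial_\rho\eta_*=P_0\eta_*/D$ and $\partial_m\eta_*=-\eta_*^2/D$, with $D=\eta_*^2+\rho P_0$. Hence $\rho^3(\partial_\rho\eta_*)^2$ and $\rho^2m(\partial_m\eta_*)^2$ are both at most $\rho\eta_*^2$. By (A.1) and (A.6),

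$$
\nu\iint\big(|\rho_x|\eta_*+\rho|j|\big)\le C\nu\iint I^{1/2}(\rho\eta_*^2)^{1/2}\le C\sqrt\nu.
$$

Also $\nu j\to0$ in $L^1$. Let $\nu\to0$, using lower semicontinuity for the nonnegative term $\rho\eta_*^2$, and then let $\varepsilon\to0$. We obtain

$$
\iint_{\{\Psi=\psi\}}\varphi\Big[\tfrac12\langle\rho\eta_*^2\rangle-\psi_t\langle\eta_*\rangle-\psi_x\langle q_*\rangle\Big]\le0.
$$

Since $\nabla\psi=\nabla\Psi$ almost everywhere on $\{\Psi=\psi\}$, inequality (9) holds almost everywhere on that set. A Sobolev function agrees with a $C^1$ function outside a set of arbitrarily small measure [25, §6.6]. So (9) holds almost everywhere in $O$.

**Step 3: the limit.** By Theorem 3.3, $\mu_{t,x}$ is a Dirac mass almost everywhere. Hence $U^\nu$ converges in measure, and therefore in $L^s$ for every $s<3$. The quadratic terms converge in $L^1$, so we can pass to the limit in the continuity equation and in (A.3). Finally, for $P_\lambda$ we have $\sigma\le0$, and the bounds (A.4) hold with a constant depending on $\lambda$. Passing to the limit in (4) and returning to the original frame gives (8). ∎

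## Appendix C. Proof of Theorem 3.3

Write $\theta=\mu(m>0)$, $r=\rho/m$ and $\mathbb C_+=\{\operatorname{Im}\kappa>0\}$. Let $\Delta$ denote the difference between the values at two states. The left side of (7) minus the right side equals

$$
\tfrac12\iint(\Delta\eta\,\Delta\tilde q-\Delta q\,\Delta\tilde\eta)\,d\mu\,d\mu.\tag{C.1}
$$

### Step 0: the case $\theta=0$

On the axis $m=0$, both $f_1=-\rho^2$ and $\eta_*$ are strictly concave in $\rho$, and $q_*'=f_1'\eta_*'$. For two densities $\rho_1<\rho_2$,

$$
\Delta\rho\,\Delta q_*-\Delta f_1\,\Delta\eta_*=\tfrac12\int_{\rho_1}^{\rho_2}\!\!\int_{\rho_1}^{\rho_2}\big(f_1'(a)-f_1'(b)\big)\big(\eta_*'(a)-\eta_*'(b)\big)\,da\,db>0.
$$

By (9) and (C.1), $\mu$ is a Dirac mass. From now on we assume $\theta>0$.

### Step 1: complex entropies

For $-1<\operatorname{Re}\kappa<0$, define

$$
(\eta_\kappa,q_\kappa)=-\kappa\int_{\mathbb R}e^{\kappa\lambda}\big(Q_\lambda,\tfrac12Q_\lambda^2-\rho Q_\lambda\big)\,d\lambda=\int_0^m(1,\,p-\rho)\,p^\kappa e^{\kappa\rho/(m-p)}\,dp.
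$$

These pairs vanish on $\{m=0\}$. For $-1<\alpha<0$ we have $\int e^{\alpha\lambda}Q_\lambda\,d\lambda\le C_\alpha m^{1+\alpha}$. By Fubini's theorem and the finite second moment, the pairs with $-1<\operatorname{Re}\kappa<-\frac12$ commute.

Put

$$
M_k(\kappa,x)=\int_0^1y^k(1-y)^\kappa e^{-x/y}\,dy=\Gamma(\kappa+1)\,e^{-x}\,\mathsf U(\kappa+1,-k,x),
$$

where $\mathsf U$ is Tricomi's function [26, 13.4.4]. For $m>0$,

$$
\eta_\kappa=m^{\kappa+1}M_0,\qquad q_\kappa=m^{\kappa+1}\big((m-\rho)M_0-mM_1\big),\qquad x=-\kappa r.\tag{C.2}
$$

The functions $M_k$ are holomorphic for $\kappa\in\mathbb C_+$ and $x\notin(-\infty,0]$. As $\operatorname{Re}x\to+\infty$, by [26, 13.7.3],

$$
M_k=\Gamma(\kappa+1)e^{-x}x^{-\kappa-1}\Big(1-\frac{(\kappa+1)(\kappa+2+k)}x+O(x^{-2})\Big).\tag{C.3}
$$

We have $\partial_xM_k=-M_{k-1}$. Integrating the $y$-derivative of $y(1-y)^{\kappa+1}e^{-x/y}$ gives the first identity below, and differentiating that identity in $x$ gives the second:

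$$
x(M_{-1}-M_0)=(\kappa+2)M_1-M_0,\qquad x(M_0''+M_0')=(\kappa+1)M_0.\tag{C.4}
$$

**Lemma C.1.** *Let $m>0$. Then $\eta_\kappa(U)$ and $q_\kappa(U)$ extend holomorphically to $\kappa\in\mathbb C_+$. There $\eta_\kappa(U)\ne0$, and $\Phi_U(\kappa)=q_\kappa(U)/\eta_\kappa(U)$ has positive imaginary part.*

*Proof.* By (C.2), it suffices to show that $M_0\neq0$ and that $G=M_1/M_0$ has negative imaginary part. For $r=0$ we have $M_0=1/(\kappa+1)$ and $G=1/(\kappa+2)$.

Let $r>0$ and $\beta=\operatorname{Im}\kappa>0$. Consider the half-line $x=t-\kappa r$, $t\ge0$. By (C.4), $\psi=e^{x/2}M_0$ satisfies

$$
\psi''=\Big(\frac14+\frac{\kappa+1}x\Big)\psi,\qquad\operatorname{Im}\frac{\kappa+1}x=\frac{\beta(t+r)}{|x|^2}>0.
$$

Since $\psi$ and $\psi'$ decay exponentially,

$$
-\psi'\bar\psi\,(t)=\int_t^\infty|\psi'|^2+\Big(\frac14+\frac{\kappa+1}x\Big)|\psi|^2.\tag{C.5}
$$

The right side has positive imaginary part. So $M_0\ne0$ on the half-line, and

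$$
N:=M_{-1}/M_0=\tfrac12-\psi'/\psi
$$

satisfies $\operatorname{Im}N>0$ there.

Next, $G'=NG-1$, and $N=1+((\kappa+2)G-1)/x$ by (C.4). At a point where $G$ is real,

$$
\operatorname{Im}N=\beta\,\frac{(t+2r)G-r}{|x|^2}.
$$

This forces $G>0$, and hence $\operatorname{Im}G'=G\operatorname{Im}N>0$. But $\operatorname{Im}G<0$ for large $t$ by (C.3), so at a last zero of $\operatorname{Im}G$ its derivative would be nonpositive. Thus $\operatorname{Im}G<0$ for all $t\ge0$. ∎

Let $N_\pm(r)=\frac12\pm\sqrt{\frac14-\frac1r}$, where the root lies in $i\mathbb R_+$ for $r<4$. Define

$$
z(U)=\log m+\int_0^rN_+(r')\,dr'.
$$

**Lemma C.2.** *Let $U,U'$ lie in the open quadrant, and let $\operatorname{Re}\omega<0<\operatorname{Im}\omega$. Then*

$$
\lim_{R\to\infty}\frac1R\log\Big|\frac{\eta_{R\omega}(U)}{\eta_{R\omega}(U')}\Big|=\operatorname{Re}\big(\omega\,(z(U)-z(U'))\big).
$$

*Proof.* Let $\kappa=R\omega$ with $\operatorname{Re}\kappa\le-\frac12$. Regard $M_0$ and $N$ as functions of $r$ through $x=-\kappa r$. Then

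$$
\partial_r\log M_0=\kappa N,\qquad\partial_rN=-\kappa(N-N_+)(N-N_-)-1/r.
$$

Put $\zeta=(N-N_+)/(N-N_-)$. For $r<4$, we have $|\zeta|<1$ because $\operatorname{Im}N>0$. For $r>4$, we have $|(\kappa+1)/x|\le1/r$ along the half-line in (C.5). Taking real parts there gives $\operatorname{Re}N>\frac12$, so again $|\zeta|<1$.

On compact subsets of $(0,\infty)\setminus\{4\}$, it follows that

$$
\partial_r\zeta=-\kappa(N_+-N_-)\zeta+O(1),\qquad\operatorname{Re}\big(-\kappa(N_+-N_-)\big)\ge cR.
$$

Integrating from right to left gives $\zeta=O(1/R)$. Hence $N\to N_+$ locally uniformly away from $r=4$.

To cross $r=4$, note that $Y=(M_0,M_{-1})$ satisfies $|\partial_rY|\le CR|Y|$ near that point, by (C.4). Moreover $\log|Y|=\log|M_0|+O(1)$ at $r=4\pm\delta$. The interval $[4-\delta,4+\delta]$ therefore contributes $O(\delta)$ to the limit. This proves the lemma when $r,r'\ne4$.

It remains to treat an endpoint $r=4$. The function $\kappa\mapsto N$ at $r=4$ maps $\mathbb C_+$ to itself, so it is $O(R)$ along the ray $\kappa=R\omega$. Hence $\log|Y|=\log|M_0|+O(\log R)$ at $r=4$, and the same argument applies. ∎

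### Step 2: concentration on a curve

We use the following classical facts [27, 28]. A *Pick function* is a holomorphic $\Phi$ on $\mathbb C_+$ with $\operatorname{Im}\Phi\ge0$. Its kernel has the form

$$
K(\kappa,\kappa')=\frac{\Phi(\kappa)-\overline{\Phi(\kappa')}}{\kappa-\bar\kappa'}=b+\int_{\mathbb R}\frac{d\tau(s)}{(s-\kappa)(s-\bar\kappa')},\tag{C.6}
$$

with $b\ge0$, $\tau\ge0$ and $\int(1+s^2)^{-1}d\tau<\infty$. Conversely, by the Nevanlinna–Pick theorem, a function on a subset of $\mathbb C_+$ whose kernel is positive semidefinite extends to a Pick function.

Let $S=\{\kappa\in\mathbb C_+:-1<\operatorname{Re}\kappa<-\frac12\}$. For $\kappa\in S$, commutation of the pairs with indices $\kappa$ and $\bar\kappa$, together with Lemma C.1, gives

$$
\operatorname{Im}\big(\langle q_\kappa\rangle\overline{\langle\eta_\kappa\rangle}\big)=\big\langle\operatorname{Im}(q_\kappa\bar\eta_\kappa)\big\rangle>0.\tag{C.7}
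$$

So we may define $\Phi_\mu(\kappa)=\langle q_\kappa\rangle/\langle\eta_\kappa\rangle$ and $e_\kappa=\eta_\kappa/\langle\eta_\kappa\rangle$ on $S$. Let $K_\mu$ and $K_U$ be the kernels of $\Phi_\mu$ and $\Phi_U$. Relation (7) reads

$$
K_\mu(\kappa,\kappa')=\int_{\{m>0\}}e_\kappa(U)\,\overline{e_{\kappa'}(U)}\,K_U(\kappa,\kappa')\,d\mu(U).\tag{C.8}
$$

Thus $K_\mu$ is positive semidefinite, and $\Phi_\mu$ extends to a Pick function. By (C.6), $K_\mu$ is the Gram kernel of the vectors

$$
k_\kappa=\big(\sqrt b,\,(s-\kappa)^{-1}\big)\in\mathbb C\oplus L^2(\tau).
$$

They depend holomorphically on $\kappa\in\mathbb C_+$, and $\|k_\kappa\|\le C|\kappa|$ for $\operatorname{Im}\kappa\ge1$.

Fix $\kappa_0\in S$. For $\kappa\in S$ and $m>0$, put

$$
h_\kappa(U)=e_\kappa(U)\,K_U(\kappa,\kappa_0)\,K_U(\kappa_0,\kappa_0)^{-1/2}.
$$

The Cauchy–Schwarz inequality for $K_U$ and (C.8) give $\|\sum c_ih_{\kappa_i}\|_{L^2(\mu)}\le\|\sum c_ik_{\kappa_i}\|$ for all finite sums. Hence $h_\kappa=\mathcal Tk_\kappa$ on $S$ for a linear contraction $\mathcal T$. This formula extends $h$ to an $L^2(\mu)$-valued holomorphic function on all of $\mathbb C_+$.

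Its Taylor series converge absolutely almost everywhere on smaller discs. So we may choose a version that is holomorphic in $\kappa$ for almost every $U$. By Fubini's theorem, $h_\kappa(U)/\kappa^3$ is square integrable over $\{\operatorname{Im}\kappa>1\}$ for almost every $U$. By the mean value inequality, it is then bounded on $\Pi=\{\operatorname{Im}\kappa>2\}$.

Take two such states $U,U'$. On $S$, and hence on $\mathbb C_+$,

$$
\frac{h_\kappa(U)}{h_\kappa(U')}=\text{const}\cdot\frac{\eta_\kappa(U)}{\eta_\kappa(U')}\cdot\frac{\Phi_U(\kappa)-\overline{\Phi_U(\kappa_0)}}{\Phi_{U'}(\kappa)-\overline{\Phi_{U'}(\kappa_0)}}.
$$

The right side has no zeros or poles. So $h_\kappa(U)/\kappa^3$ and $h_\kappa(U')/\kappa^3$ have the same zeros in $\Pi$, and we may divide both by one Blaschke product. Also $1/(\Phi_U-\overline{\Phi_U(\kappa_0)})$ is bounded and has no zeros, and likewise for $U'$. Consequently $\log|\eta_\kappa(U)/\eta_\kappa(U')|$ is a difference of positive harmonic functions on $\Pi$. The Herglotz representation gives a real number $c$ such that

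$$
\lim_{R\to\infty}\frac1R\log\Big|\frac{\eta_{R\omega}(U)}{\eta_{R\omega}(U')}\Big|=c\operatorname{Im}\omega\qquad(\omega\in\mathbb C_+).
$$

If both states have positive density, Lemma C.2 now gives $\operatorname{Re}z(U)=\operatorname{Re}z(U')$. If both have zero density, the formula $\eta_\kappa=m^{\kappa+1}/(\kappa+1)$ gives $m=m'$.

Move the mass of $\mu$ on $\{m=0\}$ to the origin, and keep the name $\mu$. The pairs $(\eta_\kappa,q_\kappa)$ still commute. Since $\theta>0$, it suffices to show that the new measure is a Dirac mass. For some $z_0\in\mathbb R$ and $m_0>0$, it is carried by

$$
\Sigma=\mathcal C\cup\{(0,m_0),(0,0)\},\qquad\mathcal C=\{\rho,m>0:\ \operatorname{Re}z=z_0\}.
$$

The curve $\mathcal C$ is parametrized by $r>0$. Since $\operatorname{Re}N_+\ge\frac12$, we have $m\le e^{z_0-r/2}$ on $\mathcal C$. In particular $\Sigma$ is bounded.

### Step 3: a second family

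Because $\Sigma$ is bounded, commutation extends analytically to $-1<\operatorname{Re}\kappa<0$. We now continue it around $\kappa=0$.

For $|\kappa|<\frac15$ and any value $\vartheta$ of $\arg x$, the continuations of $M_0$ and $M_1$ are given by deforming the path of integration. The new path follows the ray $\arg y=\vartheta$ from $0$ to the circle $|y|=\frac12$. It then follows that circle back to argument $0$, and ends with $[\frac12,1]$. On this path $|e^{-x/y}|\le e^{2|x|}$. Hence, locally uniformly in $\vartheta$,

$$
|\eta_\kappa|+|q_\kappa|\le Cm^{4/5}e^{2r/5}\le C\quad\text{on }\Sigma.
$$

So commutation persists under continuation in each index separately. One turn around $\kappa=0$ changes $(\eta_\kappa,q_\kappa)$ by

$$
(A_\kappa,B_\kappa)=\oint_{|p-m|=m/2}(1,\,p-\rho)\,p^\kappa e^{\kappa\rho/(m-p)}\,dp,
$$

which we take to be zero at the origin. By bilinearity, these pairs commute with each other and with the pairs $(\eta_{\kappa'},q_{\kappa'})$.

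As $\kappa\uparrow0$, we have $(\eta_\kappa,q_\kappa)\to(m,f_2)$ and $\kappa^{-1}(A_\kappa,B_\kappa)\to-2\pi i\,(\rho,f_1)$, boundedly on $\Sigma$. Therefore

$$
(\rho,f_1)\text{ and }(m,f_2)\text{ commute.}\tag{C.9}
$$

For $y>0$, put

$$
L(y)=\log y+\frac\rho{y+m}.
$$

Let $-1<\operatorname{Re}\kappa<0$. Subtract $(1,\,p-(1+\kappa)\rho)\,p^\kappa$ from the integrand defining $(A_\kappa,B_\kappa)$. This does not change the integral, and it makes the integrand $O(|p|^{\operatorname{Re}\kappa-1})$ at infinity. Deforming the contour onto the negative axis gives

$$
\frac{(A_\kappa,B_\kappa)}{2i\sin\pi\kappa}=\int_0^\infty\Big(e^{\kappa L}-y^\kappa,\ \ -(y+\rho)e^{\kappa L}+\big(y+(1+\kappa)\rho\big)y^\kappa\Big)\,dy.
$$

By analyticity these pairs commute throughout the strip. On $\operatorname{Re}\kappa=-\frac12$, the integral converges absolutely with bound $C|\kappa|^2$, uniformly on $\Sigma$.

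Every $F\in C_c^\infty(\mathbb R;\mathbb C)$ is a superposition of the exponentials $e^{\kappa\lambda}$ on that line, with Schwartz coefficients. In this superposition the subtracted terms contribute only constants, because $\int_0^\infty(F+F')(\log y)\,dy=0$. Hence all the pairs

$$
(\eta^F,q^F)=\int_0^\infty(1,\,-y-\rho)\,F(L(y))\,dy
$$

commute with each other.

### Step 4: high frequencies

On the hyperbolic arc $\mathcal C_h=\mathcal C\cap\{r>4\}$, write $r=2+2\cosh a$ with $a>0$. Direct integration gives $\operatorname{Re}z=\log m+1+e^a-a$. The function $L$ has exactly two critical points. One is a local maximum at $me^{-a}$, with value $\operatorname{Re}z=z_0$. The other is a nondegenerate local minimum at $y_*=me^a$, with value

$$
z_*=z_0-2(\sinh a-a).
$$

Thus $z_*$ maps $\mathcal C_h$ homeomorphically onto $(-\infty,z_0)$. At $r=4$ the only critical value is $z_0$. At the remaining states of $\Sigma$ there is none.

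Using $\rho y_*=(y_*+m)^2$, we find

$$
\gamma:=\frac{\pi L'''(y_*)}{L''(y_*)^3}=\frac{2\pi}{y_*^3L''(y_*)^3}\Big(1-\frac3{(1+e^{-a})^2}\Big).
$$

This vanishes at exactly one point of $\mathcal C_h$.

**Lemma C.3.** *Let $\varphi$ be smooth, complex valued and supported in the interior of a compact interval $\mathcal I\subset(-\infty,z_0)$. Let $F=\varphi(\lambda)e^{i\beta\lambda}$ and $\mathcal K=\{U\in\mathcal C_h:z_*\in\mathcal I\}$. As $\beta\to+\infty$:*

1. *$\eta^F$ and $q^F$ are $O(\beta^{-\infty})$, uniformly on $\Sigma\setminus\mathcal K$;*
2. *$\beta^2\operatorname{Im}(q^F\overline{\eta^F})=\gamma\,|\varphi(z_*)|^2+O(\beta^{-1})$, uniformly on $\mathcal K$.*

*The estimates are uniform for $\varphi$ in a bounded subset of a finite-dimensional space.*

*Proof.* (1) Use the variable $t=\log y$. If $\rho=0$, then $L=t$ and the claim is clear. Otherwise

$$
L_t=1-b,\qquad b=\frac r{4\cosh^2\frac{t-\log m}2},\qquad|\partial_t^kb|\le C_kb.
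$$

We claim that $|L_t|\ge c>0$ wherever $L\in\operatorname{supp}\varphi$, uniformly on $\mathcal C\setminus\mathcal K$. For bounded $r$ this follows by compactness, since no critical value approaches $\operatorname{supp}\varphi$. For $r\ge8$, we have $|\partial_t\log b|\ge\frac12$ wherever $b\le\frac32$. So for $c\le\frac12$, the set $\{|L_t|\le c\}$ consists of two intervals of length less than $3$, one around each critical point. On it, $L$ is within $3c$ of $z_0$ or $z_*$. This proves the claim for small $c$.

On the support of the integrand, it follows that $|\partial_t^kL|\le C_k|L_t|$ for all $k\ge1$. Also $y\le e^{z_0}$ there. Integrating by parts $k$ times with $(i\beta L_t)^{-1}\partial_t$ bounds both integrals by $C_k\beta^{-k}\int_{-\infty}^{z_0}e^t\,dt$.

(2) The set $\mathcal K$ is compact, so stationary phase applies uniformly [29, §7.7]. Only $y_*$ contributes. Near $y_*$ write $L(y(s))=z_*+s^2/2$, so that

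$$
y(s)=y_*+c_1s+c_2s^2+\cdots,\qquad c_1=L''(y_*)^{-1/2},\qquad c_2=-\frac{L'''(y_*)}{6L''(y_*)^2}.
$$

With $\Theta=(2\pi/\beta)^{1/2}e^{i\beta z_*+i\pi/4}\varphi(z_*)$, we get

$$
\eta^F=c_1\Theta+O(\beta^{-3/2}),\qquad q^F+(y_*+\rho)\eta^F=-\frac{3ic_1c_2}\beta\,\Theta+O(\beta^{-5/2}).\tag{C.10}
$$

The claim follows because $-6\pi c_1^2c_2=\gamma$. ∎

### Step 5: the hyperbolic arc

Consider either of the two open subarcs of $\mathcal C_h$ on which $\gamma\ne0$. Suppose it contains two points of $\operatorname{supp}\mu$. Choose $\varphi_1,\varphi_2$ with disjoint supports inside the image of this subarc under $z_*$, equal to one near the respective values of $z_*$.

For each $\beta$, choose a unit vector $(\alpha_1,\alpha_2)\in\mathbb C^2$ such that $F=(\alpha_1\varphi_1+\alpha_2\varphi_2)e^{i\beta\lambda}$ satisfies $\langle\eta^F\rangle=0$. Commutation of $F$ with $\bar F$ gives $\langle\operatorname{Im}(q^F\overline{\eta^F})\rangle=0$. By Lemma C.3,

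$$
\sum_{i=1}^2|\alpha_i|^2\int_{\mathcal C_h}\gamma\,|\varphi_i(z_*)|^2\,d\mu\longrightarrow0.
$$

The two integrals are nonzero and have the same sign, which is a contradiction. So the restriction of $\mu$ to $\mathcal C_h$ consists of at most three atoms.

Suppose there is such an atom $U_1$, of mass $\theta_1>0$. Take $F=\varphi e^{i\beta\lambda}$ with $\varphi=1$ near $z_*(U_1)$, and take $\mathcal I$ so small that $\mathcal K$ contains no other atom. Fix any $F_0\in C_c^\infty(\mathbb R;\mathbb C)$, and put

$$
a_0=\eta^{F_0}(U_1)-\langle\eta^{F_0}\rangle,\qquad b_0=q^{F_0}(U_1)-\langle q^{F_0}\rangle.
$$

Commutation of $F$ with $F_0$ and Lemma C.3(1) give, at the state $U_1$,

$$
\int_0^\infty\big(b_0+a_0(y+\rho)\big)\varphi(L)e^{i\beta L}\,dy=O(\beta^{-\infty}).
$$

By the full stationary phase expansion, all even Taylor coefficients of the analytic function $(b_0+a_0(y(s)+\rho))\,y'(s)$ vanish. The coefficient of order zero shows that this function equals $a_0(y(s)-y_*)y'(s)$.

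If $a_0\ne0$, then $(y(s)-y_*)^2$ is even, so $L$ is symmetric about $y_*$ near that point. This is impossible, because the poles of the rational function $L'$ are $0$ and $-m$, both to the left of $y_*$. Hence $\langle\eta^{F_0}\rangle=\eta^{F_0}(U_1)$ for every $F_0$.

Taking $F_0=F$ now gives $(1-\theta_1)\eta^F(U_1)=O(\beta^{-\infty})$. By (C.10), $\theta_1=1$, and $\mu$ is a Dirac mass.

### Step 6: the elliptic cone

It remains to treat the case $\mu(\mathcal C_h)=0$. Then $\mu$ is supported in the convex cone $\rho\le4m$. For two states with midpoint $(\bar\rho,\bar m)$,

$$
\Delta f_1\,\Delta m-\Delta\rho\,\Delta f_2=\bar\rho\,\big(\Delta m-\tfrac12\Delta\rho\big)^2+\big(\bar m-\tfrac14\bar\rho\big)(\Delta\rho)^2\ge0.
$$

By (C.9) and (C.1), this expression vanishes for every two points of the support.

Suppose two distinct such points have $\bar\rho>0$. Then $\Delta m=\frac12\Delta\rho\ne0$ and $\bar\rho=4\bar m$. The last equality puts both points on the ray $\rho=4m$, so $\Delta m=\frac14\Delta\rho$, a contradiction.

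Thus either $\mu$ is a Dirac mass, or $\mu=\theta\delta_{(0,m_0)}+(1-\theta)\delta_{(0,0)}$. In the second case (C.7) gives $\theta^2=\theta$, so $\theta=1$. ∎
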